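\documentclass[a4paper,11pt,oneside]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\shr}{shrink}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\rb}{r_{\mathrm{best}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tin}{\tau^{\mathrm{in}}}
\newcommand{\tout}{\tau^{\mathrm{out}}}
\newcommand{\Xc}{X_{\mathrm c}}

\title[Low-Rank Subspace Iteration with Rank Bounds for All Iterates]{Low-Rank Subspace Iteration for Block-Sparse Matrix Product States with Rank Bounds for All Iterates}
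\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the approximation of the invariant subspace for the $D$ lowest eigenvalues of a preconditioned Hamiltonian by matrix product states with fixed particle number. We construct a truncated inverse subspace iteration that converges from any starting subspace with positive overlap, provided that a point in the spectral gap and lower bounds for the gap and the overlap are known. For any $\theta\in(0,1]$, its outputs have at most $1+\theta$ times the best approximation rank at a proportional accuracy. The ranks of all inner iterates are also bounded by a multiple of such a best approximation rank, or initially of the starting rank. The constants are polynomial in $D$, $1/\theta$, the inverse relative gap, the inverse overlap and the condition number after preconditioning, and do not otherwise depend on the number of orbitals. In exact arithmetic, the cost of halving the error is, up to a logarithm, linear in the number of orbitals and cubic in the operator rank and the best approximation rank. Given a sufficient rank bound, a variant approximates the eigenvalues without any gap assumption.
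\end{abstract}

\maketitle

\section{Introduction}

Low-lying eigenstates of fermionic systems can often be approximated by matrix product states (MPS), or tensor trains, of moderate rank. An eigensolver profits from this only if the tensors that it forms along the way have ranks comparable to those needed for the result. In this paper, we construct a preconditioned method for which this can be proved.

Our point of departure is the main theorem of Bachmayr, Kr\"amer and Pfeffer \cite[Theorem~3.1]{BKP}. It concerns a simple lowest eigenvalue, a starting vector close to the eigenvector, and a discretization with $K$ orbitals. Their method halves the error in each outer step, using $O(\log K)$ steps of preconditioned inverse iteration. At error level $\eta$, the outer iterate has at most the rank of a best approximation with error of order $\eta/\sqrt K$. For the inner iterates, the bound in \cite[Remark~5.12]{BKP} is larger by a factor $K^{O(\log K+J)}$, where $J$ is the number of terms in the preconditioner. It thus does not yield a polynomial bound on the cost. The analysis of a version for several eigenvectors is left open in \cite[Section~6]{BKP}.

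For a different iteration, we obtain a theorem that addresses both questions. It covers invariant subspaces of any dimension below a spectral gap, bounds the ranks of all iterates with constants that do not involve $K$, and gives polynomial cost bounds. Closeness of the starting value is replaced by a lower bound on its overlap with the subspace. As in \cite{BKP}, quantitative information on the gap is an input.

\subsection{Preconditioned eigenvalue problems in second quantization}

Let $K\ge2$, and let $\cF^K=(\R^2)^{\otimes K}$ be the space of occupation number tensors, with entries indexed by $\alpha\in\{0,1\}^K$. The $N$-particle space $\cF^K_N$ consists of the tensors supported on indices with $\alpha_1+\dots+\alpha_K=N$. We consider the problem
\[
 Au=\lambda Eu,\qquad u\in\cF_N^K,
\]
with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. Throughout, $A$ and $E$ are symmetric, leave $\cF_N^K$ invariant, and are given as matrix product operators of ranks at most $R$. We assume that with a known $\kappa\ge1$,
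\begin{equation}\label{eq:ass}
 \kappa^{-1}\norm x^2\le\ip{Ax}x\le\norm x^2,\qquad \ip{Ex}x>0\qquad\text{for all }x\in\cF_N^K\setminus\{0\}.
\end{equation}
Inverses always refer to restrictions to $\cF_N^K$.

The main example is the one of \cite{BKP}. There, $H$ is a Hamiltonian with one- and two-particle interactions, $H+\gamma I$ is positive definite, and $S$ is a preconditioner consisting of $J$ Kronecker products. Up to a common scalar factor, $A=S(H+\gamma I)S$ and $E=S^2$. By \cite[Theorem~2.2]{BKP}, one can take
\begin{equation}\label{eq:R}
 R= J^2\bigl(\tfrac12K^2+\tfrac52K+5\bigr).
\end{equation}
Under the assumptions on the orbitals in \cite[Section~4.3]{BKP}, $\kappa$ is independent of $K$. The inner products induced by $A$ and $E$ are multiples of the energy and $L^2$ inner products of the wave functions $Sx$.

\subsection{Novelty and relation to previous work}

The alternation of error reduction and recompression in \cite{BKP}, which we retain, goes back to adaptive low-rank solvers for linear equations \cite{BD}. For such equations, soft thresholding gives bounds on all iterates under decay assumptions on singular values, with constants depending on the tensor order \cite{BS}. We need no decay assumption. Joint representations of several eigenvectors were introduced in \cite{DKOS,KSU}, and truncated power and subspace iterations are analyzed in terms of the size of the truncation errors in \cite{Dektor}. Weaker starting conditions for preconditioned inverse iteration without rank constraints are given in \cite{AKSV}.

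The rank truncation that we use is not new. It is the compression of Cedillo Vayson de Pradenne and Cotler \cite[Theorem~2.4 and Corollary~C.9]{CC}, which shrinks singular values as in Frequent Directions \cite{Liberty}. Its error is small when tested against tensors of lower rank, uniformly in $K$. Using it in the outer step of \cite{BKP} would already remove the factors $\sqrt K$ and $\log K$, at the price of a constant in the rank. The bound on the inner ranks would then still contain a power of $R$ whose exponent grows with the inverse gap, and the result would remain a local one for a single vector.

We instead truncate in every inner step, and allow the truncation errors to be large in norm. For sparse eigenvectors, it is known that the power method tolerates such errors, since it suffices to follow the coefficient of the target vector \cite{YZ,CWZ}. This argument does not carry over directly to preconditioned problems. The matrix $I-A$ that drives the inner solver does not share the eigenvectors of the problem, so the truncation errors are eventually tested against tensors of uncontrolled rank.

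Our contribution consists in two devices that overcome this. First, we average truncated Richardson iterates. The residual of the average contains the truncation errors without any operator applied to them, and the energy norm of the average does not exceed that of the exact solution, for every linear combination of columns (Lemma~\ref{lem:avg}). Averaging and telescoping are standard tools, and averages of compressed Richardson iterates appear, for random sparsification, in \cite{WW}. Second, we solve only for a correction in the complement of a low-rank copy of the current subspace, which is reminiscent of the Jacobi--Davidson method \cite{SV}. This makes the relevant perturbation quadratic in the current error (Proposition~\ref{prop:pert}). A single estimate then covers both small initial overlaps and the asymptotic regime.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and recalls the truncation. The method and the main results are stated in Section~\ref{sec:overview}. Section~\ref{sec:conv} contains the convergence analysis and the proof of the main theorem, and Section~\ref{sec:nogap} treats problems without a gap.

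\section{Preliminaries}\label{sec:prelim}

\subsection{Joint matrix product states}

Let $1\le D<\dim\cF_N^K$. We regard elements of $\cX=\cF_N^K\otimes\R^D$ as matrices with $D$ columns. We write $\ip\cdot\cdot$ and $\norm\cdot$ for the Euclidean or Frobenius inner product and norm, $\ip XY_A=\ip{AX}Y$, and $\norm X_A^2=\ip XX_A$, and likewise for $E$. The Euclidean norm of $a\in\R^D$ is $|a|$.

For $1\le k\le K-1$, let $X^{(k)}$ be the matricization of $X$ with row index $(\alpha_1,\dots,\alpha_k)$. The remaining indices, including the column number, form its column index. We set
\[
 \rk X=\max_{1\le k\le K-1}\operatorname{rank}X^{(k)},
\]
and use the same notation for single vectors. This is the maximal rank of the joint MPS representation with the column number in the last core. For every matrix $M$ with $D$ rows,
\[
 \rk(XM)\le\rk X,\qquad \rk(X+Y)\le\rk X+\rk Y,\qquad \rk(AX),\ \rk(EX)\le R\rk X.
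\]
All tensors formed by our method lie in $\cX$, and thus have block-sparse representations \cite{BGP}.

We count operations in exact real arithmetic, with the customary cubic cost for dense matrix factorizations. If all operands and results have representation ranks at most $\rho$, then sums, operator applications, Gram matrices and SVD sweeps cost $O(K\rho^3)$ operations, up to a factor polynomial in $D$; see \cite{Oseledets}.

\subsection{Angles and best approximation ranks}

Let $u_1,u_2,\dots$ be an $A$-orthonormal basis of eigenvectors for $\lambda_1,\lambda_2,\dots$, and let $U=(u_1,\dots,u_D)$ and $\cU=\ran U$. The operator $B=A^{-1}E$ is self-adjoint in the $A$-inner product, with eigenvalues $\mu_i=1/\lambda_i$. Let $\Pi$ be the $A$-orthogonal projector onto $\cU$, which is also $E$-orthogonal, and let $\Pi^\perp=I-\Pi$. For $\varepsilon>0$, we define
\[
 \rb(\varepsilon)=\min\{\rk V\colon V\in\cX,\ \norm{U-V}_A\le\varepsilon\}.
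\]
This number is the same for all $A$-orthonormal bases of $\cU$. For $D=1$, it is the reference quantity of \cite{BKP}.

For $X\in\cX$ with linearly independent columns, let
\[
 t_A(X)=\sup_{0\ne x\in\ran X}\frac{\norm{\Pi^\perp x}_A}{\norm{\Pi x}_A}\in[0,\infty]
\]
be the tangent of the largest angle between $\ran X$ and $\cU$, and define $t_E(X)$ in the same way. Since the two spaces have equal dimension, the sine of this angle is also the largest $A$-distance of an $A$-unit vector in $\cU$ from $\ran X$. Expansion in eigenvectors gives $\norm{\Pi^\perp Bx}_A^2\le\mu_{D+1}\norm{\Pi^\perp x}_E^2$ and $\norm{\Pi Bx}_A^2\ge\mu_D\norm{\Pi x}_E^2$. The same inequalities hold with $\norm{\Pi^\perp x}_E,\norm{\Pi x}_E$ on the left and $\norm{\Pi^\perp x}_A,\norm{\Pi x}_A$ on the right. Hence
\begin{equation}\label{eq:tan}
 t_A(BX)\le\sqrt q\,t_E(X)\le q\,t_A(X),\qquad q=\lambda_D/\lambda_{D+1}\le1.
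\end{equation}
The Ritz values $\lambda_1(X)\le\dots\le\lambda_D(X)$ are the eigenvalues of the pencil $(X^\top AX,X^\top EX)$. They satisfy $\lambda_i(X)\ge\lambda_i$. We call $X$ a \emph{Ritz basis} if $X^\top AX=I$ and $X^\top EX=\diag(1/\lambda_i(X))$.

\subsection{Rank truncation with shrinkage}

We recall the compression of \cite{CC} in operator form. Let $W\in\cX$, $s\in\N$ and $T_0=I$. For $k=1,\dots,K-1$, let $\Gamma_k$ be the product of $(T_{k-1}W)^{(k)}$ with its transpose. Let $\Delta_k$ be the $(s+1)$-st largest eigenvalue of $\Gamma_k$, or zero if there is none. With $g_k(t)=(1-\Delta_k/t)^{1/2}$ for $t>\Delta_k$ and $g_k(t)=0$ otherwise, set
\[
 C_k=g_k(\Gamma_k)\otimes I,\qquad T_k=C_kT_{k-1},
\]
so that $C_k$ and $T_k$ act only on the first $k$ modes. Finally, let
\[
 Q=T_{K-1}^\top T_{K-1},\qquad \shr_s(W)=QW,\qquad |X|_Q^2=\ip X{(I-Q)X}.
\]
The tensor $QW$ is computed by one left-to-right SVD sweep over a right-orthogonal representation of $W$. At the $k$-th cut, each singular value $\varsigma$ is multiplied by $g_k(\varsigma^2)$ before it is passed on, and the corresponding column of the stored core is multiplied by the same factor.

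Part (iii) of the next lemma, and part (ii) with Euclidean norms on the right, are due to \cite{CC}. We include a proof, since we need the seminorm $|\cdot|_Q$ and the conservation of the particle number.

\begin{lemma}\label{lem:shrink}
Let $W,V\in\cX$ and $r,s\in\N$ with $\rk V\le r$.
\begin{enumerate}[{\rm\bf(i)}]
\item We have $0\preceq Q\preceq I$, $QW\in\cX$ and $\rk(QW)\le s$. If $\rk W\le s$, then $QW=W$.
\item $|\ip V{W-QW}|\le\sqrt{r/(s+1)}\,|V|_Q\,|W|_Q$.
\item If $r\le s$, then $\norm{W-QW}^2\le\frac{s+1}{s+1-r}\norm{W-V}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Since $0\preceq C_k\preceq I$, also $0\preceq Q\preceq I$. As an operator on the first $k$ modes, $T_k$ has rank at most $s$, and $Q$ has the left factor $T_k^\top$. Hence $(QW)^{(k)}$ has rank at most $s$. If $T_{k-1}W\in\cX$, then rows of its $k$-th matricization with different values of $\alpha_1+\dots+\alpha_k$ have disjoint supports. Thus $\Gamma_k$ and $g_k(\Gamma_k)$ are block diagonal with respect to this sum, and $C_k$ leaves $\cF_N^K$ invariant. By induction, so does $Q$. If $\rk W\le s$, induction gives $\Delta_k=0$ and $C_kW=W$ for all $k$.

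\textbf{(ii)} With $L_k=(I-C_k^2)^{1/2}T_{k-1}$, we have $I-Q=\sum_kL_k^\top L_k$. The squared singular values of $(L_kW)^{(k)}$ are $\min\{t,\Delta_k\}$, where $t$ runs through the eigenvalues of $\Gamma_k$. Its spectral norm is therefore at most $\sqrt{\Delta_k}\le\norm{L_kW}/\sqrt{s+1}$. The matrix $(L_kV)^{(k)}$ has rank at most $r$, and hence nuclear norm at most $\sqrt r\,\norm{L_kV}$. Consequently,
\[
 |\ip V{(I-Q)W}|\le\sqrt{\frac r{s+1}}\sum_k\norm{L_kV}\,\norm{L_kW},
\]
and the Cauchy--Schwarz inequality gives the claim.

\textbf{(iii)} By (ii) and minimization over the value of $|V|_Q$, we have $|W-V|_Q^2\ge(1-\frac r{s+1})|W|_Q^2$. It remains to use $\norm{W-QW}\le|W|_Q$ and $|W-V|_Q\le\norm{W-V}$.
\end{proof}

\section{Overview of the Method and Main Results}\label{sec:overview}

\subsection{Construction of the iterative method}\label{sec:method}

We assume that numbers $\sigma>0$ and $\delta>1$ are known with
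\begin{equation}\label{eq:gap}
 \lambda_D\le(1-1/\delta)\,\sigma,\qquad \sigma\le\lambda_{D+1}.
\end{equation}
No separation among $\lambda_1,\dots,\lambda_D$ is required. The starting value $Y^0\in\cX$ has linearly independent columns and is stored with minimal ranks. With a known $\chi\in(0,1]$, it satisfies
\begin{equation}\label{eq:overlap}
 \norm{\Pi y}_E\ge\chi\norm y_E\qquad\text{for all }y\in\ran Y^0.
\end{equation}
For $D=1$ and Hamiltonians as above, this is a lower bound on the $L^2$ overlap with the ground state.

The basic step $\Psi_{r,\varepsilon}$, with parameters $r\in\N$ and $\varepsilon\in(0,1]$, replaces one step $X\mapsto BX$ of inverse subspace iteration. For $X\in\cX$ with linearly independent columns, it is defined as follows.
\begin{enumerate}[(S1)]
\item Let $\hat X$ be an $A$-orthonormal basis of $\ran X$, let $\Xc=\shr_{2r}(\hat X)$, and let $P$ be the $A$-orthogonal projector onto $\ran\Xc$.
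\item Let $G$ be a Euclidean orthonormal basis of $\ran(EX)$, and let $X^*=A^{-1}G$, so that $\ran X^*=\ran(BX)$. Without forming $X^*$, compute
\[
 PX^*=\Xc(\Xc^\top A\Xc)^+\Xc^\top G,\qquad F=G-APX^*,
\]
where $+$ denotes the pseudoinverse.
\item With $n=\lceil2\kappa/\varepsilon\rceil$, $s=\lceil12\kappa r/\varepsilon^2\rceil$ and $Z_0=0$, perform the \emph{inner steps}
\begin{equation}\label{eq:rich}
 Z_{j+1}=\shr_s(Z_j+F-AZ_j),\qquad j=0,\dots,n-1.
\end{equation}
With $\bar Z=\frac1n\sum_{j=0}^{n-1}Z_j$, return $\Psi_{r,\varepsilon}(X)=PX^*+(I-P)\bar Z$.
\end{enumerate}
The result has the form $\bar Z+\Xc M$ with $M\in\R^{D\times D}$. Whatever the rank of $X$, we therefore have
\begin{equation}\label{eq:steprank}
 \rk\Psi_{r,\varepsilon}(X)\le2r+(n-1)s\le ns\le39\kappa^2\varepsilon^{-3}r,
\end{equation}
and the same bound holds for the representation that is computed.

The parameter $r$ is adapted by means of a residual estimator. For a Ritz basis $X=(x_1,\dots,x_D)$ with $\lambda_D(X)<\sigma$, let
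\[
 \est(X)=\sqrt\kappa\,\Biggl(\sum_{i=1}^D\frac{\norm{Ax_i-\lambda_i(X)Ex_i}^2}{(1-\lambda_i(X)/\sigma)^2}\Biggr)^{1/2}.
\]
If $\lambda_D(X)\ge\sigma$, we set $\est(X)=\infty$. For a fixed $\theta\in(0,1]$ and $m\ge1$, we use the constants
\begin{equation}\label{eq:par}
\begin{gathered}
 \nu=\sqrt{\kappa D},\qquad \beta=1-\frac1{4\delta},\qquad \varepsilon_0=\frac1{400\,\delta\nu^3},\qquad \eta_m=2^{-m},\qquad \xi_m=\frac{\eta_m}7\sqrt{\frac\theta\kappa},\\
 \tin_1=\frac1\chi,\qquad \tin_m=4\eta_m\quad(m\ge2),\qquad \tout_m=\frac{\xi_m}{6\delta\nu}.
\end{gathered}
\end{equation}
For $m=1,2,\dots$, the outer iteration computes $Y^m$ from $Y^{m-1}$ in two stages.
\begin{enumerate}[({I}1)]
\item Set $r=\rk Y^{m-1}$. A \emph{trial} starts from $X=Y^{m-1}$ and $\tau=\tin_m$, and repeats
\[
 X\leftarrow\Psi_{r,\,\varepsilon_0/\max\{\tau,1\}}(X),\qquad\tau\leftarrow\beta\tau
\]
while $\tau>\tout_m$. It then replaces $X$ by a Ritz basis of its range. If the columns of $X$ become dependent at any point, or if finally $\est(X)>\xi_m$, double $r$ and start a new trial. Otherwise, accept $X$.
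\item By bisection between $0$ and $\rk X$, find $s\ge1$ such that the test $\norm{X-\shr_s(X)}\le\eta_m/2$ holds for $s$ and fails for $s-1$, where $\shr_0(X)=0$. Store $Y^m=\shr_s(X)$ with minimal ranks.
\end{enumerate}
The method uses no information on $\rb$.

\subsection{Main results on convergence, ranks and computational costs}

Let $\chi_1=\chi$ and $\chi_m=1$ for $m\ge2$, so that the overlap affects only the first outer step.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, \eqref{eq:gap} and \eqref{eq:overlap}, and let $\theta\in(0,1]$. There are $c,C>0$ depending only on $\kappa$ and $D$, with $1/c$ and $C$ polynomially bounded, such that for every $m\ge1$, steps {\rm(I1)} and {\rm(I2)} terminate and the following statements hold.
\begin{enumerate}[{\rm\bf(i)}]
\item There is an $A$-orthonormal basis $U^m$ of $\cU$ with $\norm{U^m-Y^m}_A\le\eta_m$, and
\[
 \lambda_i\le\lambda_i(Y^m)\le\frac{\lambda_i}{1-\eta_m^2},\qquad i=1,\dots,D.
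\]
\item The output satisfies
\[
 \rk Y^m\le(1+\theta)\,\rb\Bigl(\frac17\sqrt{\frac\theta\kappa}\;\eta_m\Bigr).
\]
\item Let
\[
 r_m=\rb\Bigl(\frac c\delta\min\Bigl\{\chi_m,\frac{\sqrt\theta\,\eta_m}\delta\Bigr\}\Bigr),
\]
where $r_1$ is increased to $\rk Y^0$ if the latter is larger. In all trials of step $m$, all iterates $X$, $Z_j$ and $\bar Z$ have rank at most
\[
 \rho_m=C(\delta/\chi_m)^3\,r_m.
\]
No tensor formed in step $m$, even before truncation, has representation ranks above $4R\rho_m$.
\item Each trial has at most $M_m=C\delta^2\chi_m^{-1}\log\bigl(2\delta/(\theta\chi_m)\bigr)$ inner steps. The total number of operations in step $m$, including rejected trials, is at most
\[
 CK\rho_m^3\,(M_mR^3+\log\rho_m).
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:ranks}. Suppose that $\kappa,D,\delta,\theta$ are fixed and that $R$ is as in \eqref{eq:R}. Then each halving of the error after the first step takes $O(K^7J^6r_m^3+Kr_m^3\log r_m)$ operations, where $r_m$ is the best approximation rank for a fixed multiple of the target error. Neither the norm of $H$ nor the ratio $\lambda_D/\lambda_1$ appears explicitly in the bounds.

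\begin{remark}\label{rem:compare}
The hypotheses used in \cite{BKP} imply ours. There, $D=1$, a number $\delta'\ge\lambda_2/(\lambda_2-\lambda_1)$ is known, and the Rayleigh quotient $\lambda^0$ of the starting vector satisfies $\lambda_1/\lambda^0\ge1-1/(2\delta'^2)$; see \cite[Theorem~5.10]{BKP}. Set
\[
 \sigma=\lambda^0\,\frac{1-1/(2\delta')}{1-1/\delta'}.
\]
Then $\sigma\le\lambda_1/(1-1/\delta')\le\lambda_2$, and $\lambda^0\ge\lambda_1$ gives $\lambda_1/\sigma\le1-1/(2\delta')$. Thus \eqref{eq:gap} holds with $\delta=2\delta'$. By \cite[Proposition~5.5]{BKP}, the squared sine of the initial $A$-angle is at most $\delta'(1-\lambda_1/\lambda^0)\le\frac12$. By \eqref{eq:tan}, condition \eqref{eq:overlap} holds with $\chi=1/\sqrt2$. Remarks~\ref{rem:svd} and \ref{rem:trials} show how the rank bound and the $O(\log K)$ step count of \cite{BKP} are recovered. Our step count is quadratic in $\delta$ up to a logarithm, whereas theirs is linear up to a logarithm.
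\end{remark}

If a sufficient rank is known, the eigenvalues can be approximated without \eqref{eq:gap}.

\begin{theorem}\label{thm:nogap}
Assume \eqref{eq:ass} and \eqref{eq:overlap}. Here $\lambda_D=\lambda_{D+1}$ is permitted, and $U$ is any $A$-orthonormal choice of eigenvectors for $\lambda_1,\dots,\lambda_D$. For $\zeta\in(0,1]$, let
\[
 \ell=\Bigl\lceil\frac{3D}\zeta\log\frac2\chi\Bigr\rceil,\qquad\varepsilon=\frac\chi{200\,\nu^3\ell},\qquad r\ge\max\{\rb(\varepsilon),\rk Y^0\}.
\]
Let $X^0=Y^0$ and $X^k=\Psi_{r,\varepsilon}(X^{k-1})$. Among $X^1,\dots,X^\ell$, let $X$ have the smallest product of Ritz values. Then
\[
 \lambda_i\le\lambda_i(X)\le(1+\zeta)\lambda_i,\qquad i=1,\dots,D.
\]
The number of operations is at most $KR^3r^3$ times a polynomial in $\kappa$, $D$, $1/\chi$ and $1/\zeta$.
\end{theorem}

\section{Convergence of the Truncated Inverse Subspace Iteration}\label{sec:conv}

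\subsection{Averaged inner iteration}

The solution $A^{-1}F$ of the inner problem need not have good low-rank approximations, and $\bar Z$ may be far from it in norm. The following two properties take the place of a norm estimate.

\begin{lemma}\label{lem:avg}
Let $F\in\cX$ and $Z^*=A^{-1}F$, and let $\bar Z$ be computed as in {\rm(S3)}. For all $a\in\R^D$ and all $v\in\cF_N^K$ with $\rk v\le3r$,
\begin{align}
 \norm{\bar Za}_A&\le\norm{Z^*a}_A,\label{eq:stab}\\
 |\ip v{(Z^*-\bar Z)a}_A|&\le\varepsilon\,\norm v_A\,\norm{Z^*}_A\,|a|.\label{eq:weak}
\end{align}
\end{lemma}

\begin{proof}
Write $W_j=Z_j+A(Z^*-Z_j)$ and $Z_{j+1}=Q_jW_j$, where $Q_j$ is the operator that defines $\shr_s(W_j)$. Fix $a$, and let $z_j=Z_ja$, $z^*=Z^*a$ and $d_j=z^*-z_j$. By \eqref{eq:ass}, $\norm{Ad_j}\le\norm{d_j}_A$, so that
\[
 \norm{W_ja}^2\le\norm{z_j}^2+2\ip{z_j}{d_j}_A+\norm{d_j}_A^2=\norm{z_j}^2+\norm{z^*}_A^2-\norm{z_j}_A^2.
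\]
Since $Q_j^2\preceq Q_j$, we also have $\norm{z_{j+1}}^2\le\norm{W_ja}^2-|W_ja|_{Q_j}^2$. Hence
\begin{equation}\label{eq:energy}
 \norm{z_{j+1}}^2+\norm{z_j}_A^2+|W_ja|_{Q_j}^2\le\norm{z_j}^2+\norm{z^*}_A^2.
\end{equation}
Summation over $j=0,\dots,n-1$, with $z_0=0$, gives
\begin{equation}\label{eq:sum}
 \frac1n\sum_j\norm{z_j}_A^2+\frac1n\sum_j|W_ja|_{Q_j}^2\le\norm{z^*}_A^2.
\end{equation}
By convexity, this proves \eqref{eq:stab}.

Adding \eqref{eq:sum} over the coordinate vectors $a$ yields $\frac1n\sum_j|W_j|_{Q_j}^2\le\norm{Z^*}_A^2$. Moreover, \eqref{eq:energy} and \eqref{eq:ass} imply $\norm{z_{j+1}}^2\le(1-1/\kappa)\norm{z_j}^2+\norm{z^*}_A^2$, and thus $\norm{z_n}\le\sqrt\kappa\,\norm{z^*}_A$. Summing the identities $A(Z^*-Z_j)=Z_{j+1}-Z_j+(I-Q_j)W_j$, we obtain
\[
 A(Z^*-\bar Z)=\frac1nZ_n+\frac1n\sum_j(I-Q_j)W_j.
\]
We test this with $V=va^\top$, which has rank at most $3r$. By Lemma~\ref{lem:shrink}(ii) and the Cauchy--Schwarz inequality,
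\[
 |\ip v{(Z^*-\bar Z)a}_A|\le\Bigl(\frac{\sqrt\kappa}n+\sqrt{\frac{3r}s}\Bigr)\norm v\,\norm{Z^*}_A\,|a|.
\]
Now \eqref{eq:weak} follows from $\norm v\le\sqrt\kappa\,\norm v_A$ and the choice of $n$ and $s$.
\end{proof}

\subsection{Perturbed subspace iteration}

We next compare $\Psi_{r,\varepsilon}$ with an exact step. For $\tau>0$, we write $\tau_-=\min\{\tau,1\}$ and $\tau_+=\max\{\tau,1\}$. The following estimate does not use a gap.

\begin{prop}\label{prop:pert}
Let $X\in\cX$ have linearly independent columns, and let $t_A(BX)\le\tau$. If $\tau<1$, assume also that $t_A(X)\le\tau$. Let $r\ge\rb(\varepsilon\tau_-)$. Then for every $a\in\R^D$, the vectors $w=X^*a$ and $y=\Psi_{r,\varepsilon}(X)a$ satisfy
\begin{equation}\label{eq:pert}
 \norm y_A\le\norm w_A,\qquad\norm{\Pi(w-y)}_A\le\phi\,\norm{\Pi w}_A,\qquad\phi=50\,\nu^3\varepsilon\,\tau_+\tau_-^2.
\end{equation}
\end{prop}

\begin{proof}
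We may assume $|a|=1$. With $F$ as in (S2), we have $Z^*=A^{-1}F=(I-P)X^*$. By \eqref{eq:stab},
\[
 \norm y_A^2=\norm{Pw}_A^2+\norm{(I-P)\bar Za}_A^2\le\norm{Pw}_A^2+\norm{(I-P)w}_A^2=\norm w_A^2.
\]
For the second estimate, choose $V\in\cX$ with $\rk V\le r$ and $\norm{U-V}_A\le\varepsilon\tau_-$.

We first show that
\begin{equation}\label{eq:anchor}
 \norm{(I-P)u}_A\le4\nu\tau_-\norm u_A\qquad\text{for all }u\in\cU.
\end{equation}
This is trivial for $\tau\ge1$, so let $\tau<1$. The matrix $M=U^\top A\hat X$ has spectral norm at most one, and $\Pi\hat X=UM$. Therefore
\[
 \norm{\hat X-VM}_A\le\norm{\Pi^\perp\hat X}_A+\norm{U-V}_A\le2\sqrt D\,\tau.
\]
Lemma~\ref{lem:shrink}(iii) with $s=2r$ and \eqref{eq:ass} give $\norm{\hat X-\Xc}_A\le\sqrt{2\kappa}\cdot2\sqrt D\,\tau\le3\nu\tau$. If $\norm u_A=1$, the $A$-orthogonal projection of $u$ onto $\ran X$ is $\hat Xb$ with $|b|\le1$ and $\norm{u-\hat Xb}_A\le\tau$. Thus $\norm{u-\Xc b}_A\le4\nu\tau$, which proves \eqref{eq:anchor}.

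Since $G$ has orthonormal columns, $\norm w_A^2=\ip{A^{-1}Ga}{Ga}\in[1,\kappa]$. Together with $t_A(X^*)\le\tau$, this gives
\begin{equation}\label{eq:w}
 \norm{\Pi w}_A\ge\frac1{\sqrt2\,\tau_+},\qquad\norm{\Pi^\perp w}_A\le\tau_-\sqrt\kappa.
\end{equation}
By \eqref{eq:anchor} and \eqref{eq:w}, $\norm{Z^*a}_A\le\norm{(I-P)\Pi w}_A+\norm{\Pi^\perp w}_A\le5\nu\tau_-\sqrt\kappa$. As this holds for all unit vectors $a$,
\begin{equation}\label{eq:Zstar}
 \norm{Z^*}_A\le5\nu^2\tau_-.
\end{equation}

Now let $u=Ub$ with $|b|=1$, and let $v=Vb$ and $\tilde v=(I-P)v$. Then $\norm{u-v}_A\le\varepsilon\tau_-$. Since $Pv\in\ran\Xc$, we have $\rk\tilde v\le3r$, and \eqref{eq:anchor} gives $\norm{\tilde v}_A\le5\nu\tau_-$. Furthermore, $w-y=(I-P)(Z^*-\bar Z)a$, so that $\norm{w-y}_A\le2\norm{Z^*}_A$ by \eqref{eq:stab}. Using \eqref{eq:weak} and \eqref{eq:Zstar}, we arrive at
\begin{align*}
 |\ip u{w-y}_A|&\le|\ip{\tilde v}{(Z^*-\bar Z)a}_A|+|\ip{u-v}{w-y}_A|\\
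 &\le(5\nu+2)\,\varepsilon\tau_-\norm{Z^*}_A\le35\,\nu^3\varepsilon\tau_-^2.
\end{align*}
Taking the supremum over $b$ and using \eqref{eq:w} with $35\sqrt2<50$ completes the proof.
\end{proof}

In the presence of a gap, \eqref{eq:pert} implies a fixed error reduction, however large the angle is.

\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:gap}. Let $X\in\cX$ have linearly independent columns, and suppose that $t_A(X)\le\tau$, or that $\tau\ge1$ and $t_E(X)\le\tau$. Let
\[
 \varepsilon=\varepsilon_0/\tau_+,\qquad r\ge\rb\bigl(\varepsilon_0\min\{\tau,1/\tau\}\bigr).
\]
Then $X'=\Psi_{r,\varepsilon}(X)$ has linearly independent columns, and $t_A(X')\le\beta\tau$.
\end{theorem}

\begin{proof}
By \eqref{eq:tan}, $t_A(BX)^2\le q\tau^2$ in both cases, and $q\le1-1/\delta$ by \eqref{eq:gap}. Since $\varepsilon\tau_-=\varepsilon_0\min\{\tau,1/\tau\}$, Proposition~\ref{prop:pert} applies, with $\phi=\tau_-^2/(8\delta)$. For $a\ne0$, it gives $\norm{\Pi y}_A\ge(1-\phi)\norm{\Pi w}_A>0$. In particular, the columns of $X'$ are independent. Moreover,
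\[
 \norm{\Pi^\perp y}_A^2\le\norm w_A^2-(1-\phi)^2\norm{\Pi w}_A^2\le(q\tau^2+2\phi)\norm{\Pi w}_A^2.
\]
Since $2\phi\le\tau^2/(4\delta)$ and $(1-\phi)^2\ge1-1/(4\delta)$, we conclude that
\[
 t_A(X')^2\le\frac{1-3/(4\delta)}{1-1/(4\delta)}\,\tau^2\le\Bigl(1-\frac1{2\delta}\Bigr)\tau^2\le\beta^2\tau^2.\qedhere
\]
\end{proof}

\subsection{A posteriori error control}

The first part of the following lemma is a residual bound of Davis--Kahan type \cite{DK}. The second part shows that sufficiently accurate trials are accepted.

\begin{lemma}\label{lem:est}
Assume \eqref{eq:gap}, and let $X$ be a Ritz basis. Then $\norm{\Pi^\perp X}_A\le\est(X)$. If $t_A(X)\le1/(2\delta)$, then $\est(X)\le6\delta\nu\,t_A(X)$.
\end{lemma}

\begin{proof}
Let $\vartheta_i=1/\lambda_i(X)$ and $h_i=\norm{(B-\vartheta_i)x_i}_A$. By \eqref{eq:ass},
\begin{equation}\label{eq:res}
 \norm{Ax_i-\lambda_i(X)Ex_i}\le h_i/\vartheta_i\le\sqrt\kappa\,\norm{Ax_i-\lambda_i(X)Ex_i}.
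\end{equation}
On $\ran\Pi^\perp$, the eigenvalues of $B$ are at most $1/\sigma$. If $\est(X)<\infty$, then $\vartheta_i>1/\sigma$ and hence $\norm{\Pi^\perp x_i}_A\le h_i/(\vartheta_i-1/\sigma)$. With \eqref{eq:res}, this proves the first claim.

Now let $t=t_A(X)\le1/(2\delta)$. Then $\vartheta_i\ge\mu_D\norm{\Pi x_i}_A^2\ge\mu_D(1-t^2)$, and \eqref{eq:gap} yields
\[
 \frac{\lambda_i(X)}\sigma\le\frac{1-1/\delta}{1-1/(4\delta)}\le1-\frac3{4\delta}.
\]
In particular, $\mu_{D+1}\le\vartheta_i$. Let $P_X$ be the $A$-orthogonal projector onto $\ran X$. For a Ritz basis, $(B-\vartheta_i)x_i=(I-P_X)Bx_i$, so that
\[
 h_i\le\norm{(I-P_X)\Pi Bx_i}_A+\norm{\Pi^\perp Bx_i}_A\le t\,\norm{Bx_i}_A+t\mu_{D+1}\le t(2\vartheta_i+h_i).
\]
As $t\le\frac12$, we obtain $h_i\le4t\vartheta_i$. By \eqref{eq:res}, $\est(X)\le\frac{16}3\delta\nu t$.
\end{proof}

\subsection{Rank and complexity bounds}\label{sec:ranks}

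\begin{lemma}\label{lem:recompress}
Let $X$ have $A$-orthonormal columns, with $\norm{\Pi^\perp X}_A\le\xi_m$. Then step {\rm(I2)} produces $Y^m$ with properties {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:main}, and $t_A(Y^m)\le2\eta_m$.
\end{lemma}

\begin{proof}
Let $U^\top AX=O_1\diag(c_i)O_2^\top$ be a singular value decomposition, and let $U^m=UO_1O_2^\top$. Then
\[
 \norm{X-U^m}_A^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=2\norm{\Pi^\perp X}_A^2\le2\xi_m^2.
\]
The test in (I2) fails for $s=0$ and holds for $s=\rk X$, so the bisection is well defined. Its result satisfies $\norm{U^m-Y^m}_A\le\sqrt2\,\xi_m+\eta_m/2\le\eta_m$. Since $\eta_m\le\frac12$, the columns of $Y^m$ are independent. The sine of the largest angle is at most $\eta_m$, and its tangent is at most $2\eta_m$.

The vectors $x\in\ran Y^m$ with $\Pi x\in\operatorname{span}\{u_1,\dots,u_i\}$ form a space of dimension $i$. They satisfy
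\[
 \norm x_E^2\ge\norm{\Pi x}_A^2/\lambda_i\ge(1-\eta_m^2)\norm x_A^2/\lambda_i,
\]
and the min-max principle gives the bound on $\lambda_i(Y^m)$.

Let $r=\rb(\xi_m)\ge1$, and choose $V$ with $\rk V\le r$ and $\norm{U^m-V}_A\le\xi_m$. For every $s\ge s^*=\lfloor(1+\theta)r\rfloor$, we have $\frac{s+1}{s+1-r}\le2/\theta$. Hence Lemma~\ref{lem:shrink}(iii) yields
\begin{equation}\label{eq:test}
 \norm{X-\shr_s(X)}\le\sqrt{2/\theta}\,\norm{X-V}\le\sqrt{2\kappa/\theta}\,(1+\sqrt2)\,\xi_m\le\eta_m/2.
\end{equation}
The test can thus fail only for values below $s^*$, and the bisection returns $s\le s^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=1/(16800\,\nu^4\sqrt\kappa)$. By \eqref{eq:par},
\begin{equation}\label{eq:rm}
 r_m\ge\rb\bigl(\varepsilon_0\min\{\chi_m,\tout_m\}\bigr).
\end{equation}
We use induction on $m$. For $m=1$, condition \eqref{eq:overlap} gives $t_E(Y^0)\le\tin_1$, where $\tin_1\ge1$. For $m\ge2$, the previous step and Lemma~\ref{lem:recompress} give $t_A(Y^{m-1})\le\tin_m\le1$.

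Consider a trial with $r\ge r_m$. All values of $\tau$ for which a step is performed lie in $(\tout_m,\tin_m]$, and hence satisfy $\min\{\tau,1/\tau\}\ge\min\{\chi_m,\tout_m\}$. By \eqref{eq:rm}, Theorem~\ref{thm:reduction} applies to each step. The trial therefore ends with $t_A(X)\le\tout_m\le1/(2\delta)$, and it is accepted by Lemma~\ref{lem:est}. Thus (I1) terminates. For whichever $r$ the acceptance occurs, Lemma~\ref{lem:est} gives $\norm{\Pi^\perp X}_A\le\xi_m$. Lemma~\ref{lem:recompress} proves (i) and (ii) and completes the induction.

The initial value of $r$ is at most $2r_m$. This holds by definition for $m=1$, and for $m\ge2$ it follows from $\rk Y^{m-1}\le2\rb(\xi_{m-1})\le2r_m$. Since $r$ is doubled only when $r<r_m$, all trials have $r\le2r_m$. They use $\varepsilon\ge\varepsilon_0\chi_m$, so by \eqref{eq:steprank} the iterates of a trial have representation ranks at most
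\[
 \rho(r)=39\kappa^2(\varepsilon_0\chi_m)^{-3}\,r.
\]
This bound also covers $Y^{m-1}$ and $\Xc$. We have $\rho(2r_m)\le\rho_m$ for a suitable $C$. The tensor $G$ is $EX$ times a $D\times D$ matrix, and $PX^*$ is $\Xc$ times such a matrix. Thus $F$ is represented with ranks at most $2R\rho(r)$, and the argument of the truncation in \eqref{eq:rich} with ranks at most $4R\rho(r)$. The residuals in $\est$ and the differences in (I2) have ranks at most $2R\rho(r)$. This proves (iii).

A trial applies $\Psi_{r,\varepsilon}$ at most $1+4\delta\log(\tin_m/\tout_m)$ times, where
\[
 \tin_m/\tout_m\le168\,\delta\nu\sqrt{\kappa/\theta}\,/\chi_m.
\]
Each application has $n\le3\kappa/(\varepsilon_0\chi_m)$ inner steps, which gives the bound $M_m$. Up to a factor polynomial in $D$, a trial thus costs $O(M_mKR^3\rho(r)^3)$ operations. Since $r$ doubles, the sum of these bounds over all trials is at most $8/7$ times the last one. Step (I2) needs $O(\log\rho_m)$ sweeps at ranks at most $2\rho_m$. After enlarging $C$, we obtain (iv).
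\end{proof}

\begin{remark}\label{rem:svd}
The factor $1+\theta$ can be exchanged for a dependence on $K$. Take $\theta=1/K$, and use the block-sparse tensor train SVD \cite{Oseledets,BGP} in (I2). Its error at rank $s\ge\rk V$ is at most $\sqrt{K-1}\,\norm{X-V}$, so that \eqref{eq:test} holds for all $s\ge r$. This gives
\[
 \rk Y^m\le\rb\bigl(\eta_m/(7\sqrt{\kappa K})\bigr),
\]
with $M_m=O(\log K)$ when the other parameters are fixed. This is the rank bound of \cite[Theorem~3.1]{BKP}, now for every $D$ and with (i), (iii) and (iv) remaining valid.
\end{remark}

\begin{remark}\label{rem:trials}
For $m\ge2$, the number of trials is at most
\[
 2+\min\Bigl\{\log_2\frac{r_m}{\rb(\eta_{m-1})},\ M_m\log_2(8R)\Bigr\}.
\]
The first bound follows from $\rk Y^{m-1}\ge\rb(\eta_{m-1})$. For the second, consider a trial in which all truncations are omitted. Each inner step increases the largest rank of an iterate by a factor at most $4R$, and forming the result of (S3) increases it by a factor at most $n\le2^n$. All iterates thus have rank at most $(8R)^{M_m}\rk Y^{m-1}$. Once $r$ reaches this value, no truncation changes its argument, by Lemma~\ref{lem:shrink}(i). The trial then coincides with those for arbitrarily large $r$, and is accepted.

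For fixed $\kappa,D,\delta,\theta$, the total number of inner steps for each $m\ge2$ is therefore $O(\log(2R))$. This is $O(\log K)$ if $R$ is polynomial in $K$. It is bounded independently of $K$ if $\rb(\varepsilon/2)/\rb(\varepsilon)$ is bounded uniformly in $K$ and $\varepsilon\le\frac12$.
\end{remark}

\section{Approximation of Eigenvalues without a Spectral Gap}\label{sec:nogap}

Without a gap, the largest angle need not decrease. We show that it deteriorates only slowly, while the product of all cosines increases as long as a Ritz value is inaccurate.

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
For $X$ with independent columns, let
\[
 \gamma(X)=\bigl(1+t_A(X)^2\bigr)^{-1/2},\qquad\Phi(X)=\frac{|\det U^\top AX|}{\sqrt{\det X^\top AX}}.
\]
These are the smallest cosine and the product of the cosines of the principal angles between $\ran X$ and $\cU$. They depend only on $\ran X$ and satisfy $\gamma(X)^D\le\Phi(X)\le1$. By \eqref{eq:tan}, $\gamma(BX)\ge\gamma(X)$, and \eqref{eq:overlap} gives $\gamma(BX^0)\ge\chi$.

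Let $\tau=2/\chi$ and $\phi=50\nu^3\varepsilon\tau=1/(2\ell)$, so that $(1-\phi)^\ell\ge\frac12$. Suppose that $\gamma(BX^{k-1})\ge(1-\phi)^{k-1}\chi$ for some $k\le\ell$. Then $t_A(BX^{k-1})\le\tau$, and Proposition~\ref{prop:pert} applies to the $k$-th step. By \eqref{eq:pert}, $X^k$ has independent columns and $\gamma(X^k)\ge(1-\phi)\gamma(BX^{k-1})$. By induction, \eqref{eq:pert} thus holds in all $\ell$ steps.

Let $X^*$ be as in (S2) for the $k$-th step. By \eqref{eq:pert}, $(X^k)^\top AX^k\preceq(X^*)^\top AX^*$, and $U^\top AX^k=(I+M)\,U^\top AX^*$ with a matrix $M$ of spectral norm at most $\phi$. Hence
\begin{equation}\label{eq:Phi1}
 \Phi(X^k)\ge(1-\phi)^D\,\Phi(BX^{k-1}).
\end{equation}
Next, let $X$ be $A$-orthonormal. Then $U^\top ABX=\diag(\mu_1,\dots,\mu_D)\,U^\top AX$. The Ritz values of $B$ on $\ran(B^{1/2}X)$ are at most $\mu_1,\dots,\mu_D$, respectively, which gives
\[
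 \det\bigl((BX)^\top A(BX)\bigr)\le\det(X^\top EX)\prod_{i=1}^D\mu_i=\prod_{i=1}^D\frac{\mu_i}{\lambda_i(X)}.
\]
It follows that
\begin{equation}\label{eq:Phi2}
 \Phi(BX)\ge\Phi(X)\prod_{i=1}^D\Bigl(\frac{\lambda_i(X)}{\lambda_i}\Bigr)^{1/2}.
\end{equation}
Combining \eqref{eq:Phi1} and \eqref{eq:Phi2} for $k=1,\dots,\ell$, we find
\[
 1\ge\Phi(BX^\ell)\ge\Bigl(\frac\chi2\Bigr)^D\prod_{k=1}^\ell\prod_{i=1}^D\Bigl(\frac{\lambda_i(X^k)}{\lambda_i}\Bigr)^{1/2}.
\]
The selected iterate therefore satisfies
\[
 \prod_{i=1}^D\frac{\lambda_i(X)}{\lambda_i}\le\Bigl(\frac2\chi\Bigr)^{2D/\ell}\le e^{2\zeta/3}\le1+\zeta.
\]
Each factor is at least one, which proves the eigenvalue bounds. There are $\ell\lceil2\kappa/\varepsilon\rceil$ inner steps, and the cost follows from \eqref{eq:steprank} as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

We have shown that the invariant subspace below a known spectral gap can be computed in block-sparse MPS format, from a starting subspace with a known positive overlap, at a cost governed by its own best approximation ranks. No low-rank structure is required of the other eigenvectors or of the exact iterates. The operator rank enters the intermediate ranks only linearly, and the gap, the overlap and the quality of the preconditioner enter polynomially.

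The results concern the method of Section~\ref{sec:method} in exact arithmetic, and say nothing about the inner ranks of the algorithm in \cite{BKP}. Our constants are large, we do not claim that the exponents of $\delta$ and $\chi$ are optimal, and we have not tested the method numerically. It remains open whether the averaging can be avoided, and whether comparable bounds hold for interior eigenvalues of preconditioned problems.

\end{document}
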